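# Distortion of Distributed Functional Quantizers: A Short Proof and a Necessary Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Misra, Goyal, and Varshney gave a high-resolution formula for the mean-squared error in computing a Lipschitz function of separately quantized variables with a continuous density on the unit cube. We derive it by finding the limit of the within-cell variance at a single point and integrating. Under their hypotheses, the formula is always an asymptotic lower bound. It is asymptotically exact if and only if the normalized within-cell variances are asymptotically uniformly integrable. We verify this condition when the source density has no zeros and the integrands in the formula are bounded, which proves their theorem with its hypotheses read strictly. We also verify it under a pointwise Lipschitz condition that includes all point densities bounded away from zero. Two examples show that, without a further assumption, the theorem is false if the source density may vanish or the integrals may be improper. Asymptotic optimality of their point densities follows when the source density has no zeros and the logarithms of the sensitivity profiles are integrable.

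## I. Introduction

Suppose that $n$ encoders each observe one coordinate of a random vector $X\in[0,1]^n$, and that a decoder needs only the number $g(X)$. Encoder $j$ uses a companding quantizer with $K_j$ cells and point density $\lambda_j$. The main theorem of Misra, Goyal, and Varshney [1, Theorem 9] states that the least mean-squared error satisfies

$$
d(\mathbf K)\sim d^{\rm HR}(\mathbf K):=\sum_{j=1}^n\frac{1}{12K_j^2}\,
\mathbf E\left[\left(\frac{\gamma_j(X_j)}{\lambda_j(X_j)}\right)^2\right]
\qquad\text{as }\min_jK_j\to\infty, \tag{1}
$$

where $\gamma_j$ measures the sensitivity of $g$ to its $j$th argument. Their proof uses four lemmas to bound the variance of $g$ on every cell from above and below, and then passes to Riemann sums.

We instead fix a typical point and follow the one cell that contains it. On that cell, $g$ is nearly affine and the source is nearly uniform, so the variance can be read off. What remains is to exchange a limit with an expectation.

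### A. Summary of Main Contributions

For Lipschitz $g$, a continuous source density $f$, and finite positive expectations in (1), one pointwise limit gives the lower bound in (1). It also gives a necessary and sufficient condition for (1) itself. If the point densities are bounded away from zero, this condition takes one line to check. No second derivatives are used, and the resolutions may grow at unrelated speeds.

The hypotheses of [1] ask that $f$ be supported on the cube and that the integrals in (1) be defined. They can be read in two ways.

1. On the strict reading, $f$ has no zeros and the integrals are proper Riemann integrals. We prove the theorem in full on this reading, including for point densities that have zeros.
2. On the broad reading, $f$ may vanish and the integrals may be improper. Either relaxation alone makes the theorem false, already for $n=1$. Here we characterize exactly when (1) holds and give a simple sufficient condition.

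### B. Related Work

For $n=1$ and $g(x)=x$, formula (1) is Bennett's integral [2]. Rigorous versions include that of Linder [3], under tail conditions, and that of Kreitmeier and Linder [4, Proposition 4.2], for point densities bounded away from zero. Combining a local limit with uniform integrability is an established method in ordinary quantization; see Na and Neuhoff [5]. Linder, Zamir, and Zeger [6] analyze companding for locally quadratic distortion measures.

In the functional setting, Sun, Misra, and Goyal [7] derive (1) by Taylor expansion, assuming bounded second derivatives and resolutions in fixed proportion. They also treat unbounded sources and a simpler decoder, which we do not. Ang, Kim, and Pilanci [8] use cellwise expansions for the product function.

The closest argument to ours comes from stratified sampling. Carpentier and Munos [9] take the pointwise limit of the normalized variance of a differentiable function over shrinking strata, and then apply Fatou's lemma. Our contribution is to apply this kind of argument to (1) and to determine when the limit can be integrated. Condition C1 below is a pointwise inequality of the type introduced by Hajłasz [10]. The verification of C2 uses a crude form of the Efron–Stein inequality [11]. The entropy limit, due to Rényi and Csiszár, and the optimizations in Section III are classical [12]. They are proved here for completeness.

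### C. Structure of Paper

Section II contains the entire proof of the distortion formula. Section III deduces the optimal designs of [1, Theorem 13], with two routine proofs placed in appendices. Section IV gives examples, including the two counterexamples, and Section V summarizes.

## II. Multivariate Functional Quantization

### A. Definitions

A *compander* $w_j$ is an increasing homeomorphism of $[0,1]$. Its *point density* $\lambda_j=w_j'$ exists almost everywhere. At resolution $K_j$, the points $w_j^{-1}(i/K_j)$ cut $[0,1]$ into $K_j$ intervals. Let $I_j(s)$ be the interval containing $s$, and let $\Delta_j(s)$ be its length. Since $w_j$ is increasing,

$$
\int_{I_j(s)}\lambda_j\le 1/K_j. \tag{2}
$$

The *cell* containing $x$ is $S(x)=\prod_jI_j(x_j)$. Write $w(x)=(w_1(x_1),\dots,w_n(x_n))$ and

$$
v_{\mathbf K}(x)=\operatorname{var}\big(g(X)\mid X\in S(x)\big),\qquad
\delta^2=\sum_jK_j^{-2},\qquad V_{\mathbf K}=v_{\mathbf K}(X)/\delta^2 .
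$$

The best decoder is the conditional mean, so $d(\mathbf K)=\mathbf E[v_{\mathbf K}(X)]$.

Let $f_j$ be the density of $X_j$, let $g_j=\partial g/\partial x_j$, and let $x_{-j}$ denote $x$ without its $j$th coordinate. The *functional sensitivity profile* of [1] is $\gamma_j(s)=\mathbf E[g_j(X)^2\mid X_j=s]^{1/2}$. The expectations in (1) are

$$
c_j=\int_0^1\frac{f_j\gamma_j^2}{\lambda_j^2}
=\mathbf E\left[\frac{g_j(X)^2}{\lambda_j(X_j)^2}\right]. \tag{3}
$$

All limits in $\mathbf K$ are taken as $\min_jK_j\to\infty$.

### B. Problem Statement

We assume the following throughout.

- **A1.** The function $g$ is $L$-Lipschitz on $[0,1]^n$.
- **A2.** The density $f$ of $X$ is continuous on $[0,1]^n$.
- **A3.** For each $j$, $\lambda_j(X_j)>0$ almost surely and $0<c_j<\infty$.

These are assumptions MF1–MF4 of [1] on the broad reading, without the requirements of second derivatives and piecewise differentiable companders. By Rademacher's theorem, a Lipschitz function is differentiable almost everywhere, so the $g_j$ are defined.

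### C. High-Resolution Analysis

**Theorem 1.** *Assume A1–A3.*

*(a) $\liminf d(\mathbf K)/d^{\rm HR}(\mathbf K)\ge1$.*

*(b) $d(\mathbf K)\sim d^{\rm HR}(\mathbf K)$ if and only if*

$$
\lim_{t\to\infty}\ \limsup_{\mathbf K}\ \mathbf E\big[V_{\mathbf K}\mathbf 1\{V_{\mathbf K}>t\}\big]=0. \tag{U}
$$

*(c) Each of the following implies (U), and hence (1).*

- **C1.** *There is a function $\Phi$ with $\mathbf E[\Phi(X)^2]<\infty$ such that, almost surely, $|g(y)-g(X)|\le\Phi(X)\,|w(y)-w(X)|$ for all $y$.*
- **C2.** *The density $f$ has no zero in $[0,1]^n$, and each integrand $f_j\gamma_j^2/\lambda_j^2$ is essentially bounded.*

If every $\lambda_j\ge a>0$, then C1 holds with $\Phi=L/a$. The strict reading of MF1–MF4 implies C2.

**Lemma 2.** *Fix a point $x$ at which $f(x)>0$, $g$ is differentiable, and each $w_j'(x_j)$ exists and is positive and finite. Then*

$$
v_{\mathbf K}(x)=\sum_j\frac{g_j(x)^2}{12K_j^2\lambda_j(x_j)^2}+o(\delta^2). \tag{4}
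$$

*Proof.* The interval $I_j(x_j)$ shrinks to $x_j$, and $w_j$ increases by exactly $1/K_j$ across it. By the definition of the derivative,

$$
K_j\Delta_j(x_j)\to1/\lambda_j(x_j). \tag{5}
$$

In particular, $S=S(x)$ has diameter $O(\delta)$. Let $Y$ be uniform on $S$. Then $g(Y)=g(x)+\nabla g(x)\cdot(Y-x)+o(\delta)$, uniformly in $Y$. The coordinates of $Y$ are independent, with variances $\Delta_j^2/12$. The triangle inequality for standard deviations therefore gives

$$
\sqrt{\operatorname{var}g(Y)}=\Big(\sum_jg_j(x)^2\Delta_j^2/12\Big)^{1/2}+o(\delta).
$$

Squaring and using (5) shows that $\operatorname{var}g(Y)$ equals the right side of (4).

Put $\kappa=\sup_Sf/\inf_Sf$. The conditional density of $X$ on $S$ is within a factor $\kappa$ of the density of $Y$. Since $\operatorname{var}Z=\min_c\mathbf E[(Z-c)^2]$,

$$
\kappa^{-1}\operatorname{var}g(Y)\le v_{\mathbf K}(x)\le\kappa\operatorname{var}g(Y). \tag{6}
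$$

Continuity of $f$ gives $\kappa\to1$. ∎

*Proof of Theorem 1.* **Parts (a) and (b).** Let $T_{\mathbf K}$ be the sum in (4), evaluated at $X$ and divided by $\delta^2$. By (3), $\mathbf E[T_{\mathbf K}]=d^{\rm HR}/\delta^2$, which lies between $\min_jc_j/12$ and $\max_jc_j/12$. Also, $T_{\mathbf K}$ is at most the integrable variable $T=\sum_jg_j(X)^2/\lambda_j(X_j)^2$.

Lemma 2 gives $V_{\mathbf K}-T_{\mathbf K}\to0$ almost surely. The negative part of this difference is at most $T$, so its mean tends to zero by dominated convergence. Hence

$$
\frac{d-d^{\rm HR}}{\delta^2}=\mathbf E\big[(V_{\mathbf K}-T_{\mathbf K})^+\big]+o(1). \tag{7}
$$

This proves (a), and it shows that (1) holds exactly when the mean in (7) tends to zero. That is equivalent to (U), by the inequalities

$$
\begin{aligned}
(V_{\mathbf K}-T_{\mathbf K})^+&\le V_{\mathbf K}\mathbf 1\{V_{\mathbf K}>t\}+\min\big(|V_{\mathbf K}-T_{\mathbf K}|,\,t\big),\\
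V_{\mathbf K}\mathbf 1\{V_{\mathbf K}>t\}&\le2(V_{\mathbf K}-T_{\mathbf K})^++2T\,\mathbf 1\{2T>t\}.
\end{aligned}
$$

**Part (c) under C1.** Every $y\in S(X)$ has $|w(y)-w(X)|\le\delta$. So $g$ stays within $\Phi(X)\delta$ of a constant on that cell, and $V_{\mathbf K}\le\Phi(X)^2$.

**Part (c) under C2.** Define

$$
A_j(x)=K_j\int_{I_j(x_j)}|g_j(s,x_{-j})|\,ds,
$$

and let $B_j(x)$ be the Lebesgue average of $A_j^2$ over $S(x)$. Take $Y,Y'$ independent and uniform on $S(x)$, and change $Y$ into $Y'$ one coordinate at a time. Every intermediate point is uniform on $S(x)$, and step $j$ changes $g$ by at most $A_j/K_j$ evaluated at such a point. By Cauchy–Schwarz,

$$
\operatorname{var}g(Y)\le\mathbf E\big[(g(Y)-g(Y'))^2\big]\le\delta^2\sum_jB_j(x).
$$

By (6), $V_{\mathbf K}\le(\max f/\min f)\sum_jB_j(X)$. It therefore suffices to show that each $B_j(X)$ is uniformly integrable over $\mathbf K$.

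Condition C2 gives a constant $C$ such that, for almost every $s$,

$$
\int g_j(s,x_{-j})^2\,dx_{-j}\le\frac{f_j(s)\gamma_j(s)^2}{\min f}\le C\lambda_j(s)^2 .
$$

The function $A_j$ does not change as $x_j$ moves within its interval. Thus Cauchy–Schwarz and (2) give, for every $x_j$,

$$
\int B_j\,dx_{-j}=\int A_j^2\,dx_{-j}
\le K_j\int_{I_j(x_j)}\int\frac{g_j(s,x_{-j})^2}{\lambda_j(s)}\,dx_{-j}\,ds\le C .
$$

Moreover, $B_j(x)\le L^2\rho_j(x_j)^2$, where $\rho_j=\sup_{K_j}K_j\Delta_j$ is finite almost everywhere by (5). Therefore

$$
\mathbf E\big[B_j(X)\mathbf 1\{B_j(X)>L^2t^2\}\big]\le C\max f\cdot\operatorname{Leb}\{\rho_j>t\}.
$$

The right side does not depend on $\mathbf K$, and it tends to zero as $t\to\infty$. ∎

Some remarks:

1. Creases of $g$, such as those of the maximum, need no separate treatment, because almost every point is a point of differentiability.
2. The gap in [1] is in the last step of its Appendix A. The sums there evaluate $f$, $g_j$, and $\lambda_j$ at different points of a cell. When $\lambda_j$ has a zero, such sums need not converge to the integral.

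## III. Asymptotically Optimal Quantizers

### A. Connecting Resolution to Rate

Let $\widehat X_j$ be the index of the interval containing $X_j$. Logarithms have base 2, and $h$ denotes differential entropy. The three rates considered in [1] are listed below, each with an offset $\eta$.

| Constraint | Rate $r(\mathbf K)$ | Offset $\eta$ |
|---|---|---|
| Fixed-rate | $\sum_j\log K_j$ | $0$ |
| Variable-rate | $\sum_jH(\widehat X_j)$ | $\sum_jh(X_j)+\sum_j\mathbf E[\log\lambda_j(X_j)]$ |
| Slepian–Wolf | $H(\widehat X_1,\dots,\widehat X_n)$ | $h(X)+\sum_j\mathbf E[\log\lambda_j(X_j)]$ |

For the last two constraints we add an assumption, without which the optimized formulas of [1] are identically zero.

- **A4.** $\mathbf E[\log\gamma_j(X_j)]>-\infty$ for each $j$.

**Lemma 3.** *Under A1–A3, and A4 for the entropy constraints, $\eta$ is finite and $r(\mathbf K)=\sum_j\log K_j+\eta+o(1)$.*

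The proof is in Appendix A.

### B. The Distortion-Rate Functions

Define

$$
D(R;w)=\inf_{r(\mathbf K)\le R}d(\mathbf K),\qquad
D^{\rm HR}(R;w)=\frac n{12}\Big(\prod_jc_j\Big)^{1/n}2^{-2(R-\eta)/n}.
$$

**Lemma 4.** *Under the assumptions of Lemma 3, $\liminf_{R\to\infty}D/D^{\rm HR}\ge1$. If (U) also holds, then $D\sim D^{\rm HR}$.*

The proof is in Appendix B.

### C. Optimal Point Densities

For fixed rate, put

$$
\lambda_j^*\propto(\gamma_j^2f_j)^{1/3},\qquad
D^*(R)=\frac n{12}\Big(\prod_j\int_0^1(\gamma_j^2f_j)^{1/3}\Big)^{3/n}2^{-2R/n}.
$$

For variable rate, put

$$
\lambda_j^*\propto\gamma_j,\qquad
D^*(R)=\frac n{12}\,2^{-\frac2n\left(R-\sum_jh(X_j)-\sum_j\mathbf E[\log\gamma_j(X_j)]\right)}.
$$

For Slepian–Wolf coding, use the variable-rate definitions with $h(X)$ in place of $\sum_jh(X_j)$. In each case, normalize $\lambda_j^*$ to have integral one and set $w_j^*(s)=\int_0^s\lambda_j^*$.

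**Theorem 5.** *Assume A1 and A2, and A4 for the entropy constraints. Suppose the $w_j^*$ are companders satisfying A3 and (U). This is automatic if $f$ has no zero and each $\gamma_j>0$ almost everywhere. Then $D(R;w^*)\sim D^*(R)$, and*

$$
\limsup_{R\to\infty}\frac{D(R;w^*)}{D(R;w)}\le1
$$

*for every $w$ satisfying A3, whether or not it satisfies (U).*

*Proof.* Hölder's inequality with $\int\lambda_j\le1$, and Jensen's inequality in the entropy-constrained cases, give respectively

$$
c_j\ge\Big(\int_0^1(\gamma_j^2f_j)^{1/3}\Big)^3,\qquad
\log c_j\ge2\mathbf E[\log\gamma_j(X_j)]-2\mathbf E[\log\lambda_j(X_j)].
$$

Each is an equality for the corresponding $\lambda_j^*$. Thus $D^{\rm HR}(R;w)\ge D^*(R)=D^{\rm HR}(R;w^*)$, and Lemma 4 gives both conclusions.

If $f$ has no zero and $\gamma_j>0$ almost everywhere, then $w_j^*$ is strictly increasing. The integrand in (3) is then a positive multiple of $(\gamma_j^2f_j)^{1/3}$ or of $f_j$. Both are bounded, so A3 and C2 hold. ∎

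## IV. Examples

The first two examples are taken from [1]. In both, the optimal point densities have zeros.

**Example 1 (Maximum and median).** Let $X$ be uniform on the cube, with $n\ge2$. For the maximum, $\gamma_j(s)^2=s^{n-1}$. For the median of $n=2m+1$ variables, $\gamma_j(s)^2=\binom{2m}{m}s^m(1-s)^m$. Both profiles are positive almost everywhere and satisfy A4, so Theorem 5 applies under all three constraints. □

**Example 2 (A source density with a zero).** Let $n=1$, $f(x)=3x^2$, $g(x)=x^2$, and $w(x)=x^{7/3}$. The function $g\circ w^{-1}(u)=u^{6/7}$ is increasing and concave, so its chords through $u$ have slope at most $u^{-1/7}$. Thus C1 holds with $\Phi(x)=x^{-1/3}$. □

The next two examples show that neither half of C2 can be dropped. Both have $n=1$, satisfy MF1–MF4 on the broad reading, and use the same compander. We write $\gtrsim$ for an inequality up to a positive constant factor.

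For $k\ge1$, let $\tau_k(x)=(1-16^k|x-2^{-k}|)^+$. This tent has area $16^{-k}$ and support $J_k\subset[\frac78 2^{-k},\frac98 2^{-k}]$. The gap between $J_{k+1}$ and $J_k$ has length at least $2^{-k-2}$. With a normalizing constant $a$, set

$$
\lambda(x)=a\Big(x^4+\sum_{k\ge1}2^{-k}\tau_k(x)\Big),\qquad w(x)=\int_0^x\lambda .
$$

Then $\lambda$ is continuous on $[0,1]$ and positive except at $0$.

Since $J_k$ meets $[0,x]$ only if $2^{-k}\le2x$, we have $w(x)\le Cx^5$ for some $C\ge1$. The first cell therefore contains $[0,(CK)^{-1/5}]$. Given $K$, let $k$ be the least integer with $2^{1-k}\le(CK)^{-1/5}$. Then $2^{-k}\gtrsim K^{-1/5}$, and the first cell contains $J_k$ and everything to its left.

**Example 3 (Failure with a bounded integrand).** Let $g(x)=x$ and $f=b\lambda^3$, where $b$ normalizes $f$. The density is continuous and vanishes only at $0$. The integrand in (3) is the continuous function $b\lambda$, so $d^{\rm HR}(K)=b/(12K^2)$.

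Each of $J_k$ and $J_{k+1}$ has probability $\gtrsim8^{-k}16^{-k}$. Whatever value the decoder assigns to the first cell, it is at distance at least $2^{-k-3}$ from one of these two intervals. Hence

$$
d(K)\gtrsim 4^{-k}\,8^{-k}\,16^{-k}=2^{-9k}\gtrsim K^{-9/5},
$$

and $d/d^{\rm HR}\to\infty$.

Here $\lambda\propto f^{1/3}$ is the fixed-rate design $\lambda^*$, yet the uniform quantizer does better, with distortion $O(K^{-2})$. So the optimality assertion of [1, Theorem 13] also needs a further hypothesis. □

**Example 4 (Failure with a uniform source).** Let $f=1$ and $g(x)=\int_0^x\sum_i\tau_i$. This function is 1-Lipschitz. It is twice differentiable outside a countable set whose only accumulation point is $0$, and such a set has Jordan measure zero. On $J_i$ we have $g'/\lambda\le2^i/a$, and $g'=0$ between the tents. Thus

$$
0<c_1\le 2a^{-2}\sum_i16^{-i}4^i<\infty .
$$

The function $g$ is constant on each of the two gaps adjacent to $J_{k+1}$. These gaps lie in the first cell and have lengths at least $2^{-k-3}$, and the two values of $g$ differ by $16^{-k-1}$. Hence

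$$
d(K)\gtrsim2^{-k}\,16^{-2k}=2^{-9k}\gtrsim K^{-9/5},
$$

and again $d/d^{\rm HR}\to\infty$. □

## V. Summary

Under A1–A3, the distortion formula of [1] is the expectation of a first-order limit that holds at almost every source point. It is therefore always an asymptotic lower bound, and it is exact precisely under (U). That condition holds on the strict reading of the original hypotheses, and also whenever the point densities are bounded away from zero. On the broad reading it can fail, and the true distortion can then decay with a smaller exponent than the formula predicts.

## Appendix A: Proof of Lemma 3

The fixed-rate case is immediate. For the other two, we first show that $\log\lambda_j(X_j)$ is integrable. Its positive part is integrable because $\mathbf E[\lambda_j(X_j)]\le\max f$. Its negative part is at most $\log^+(\gamma_j/\lambda_j)+\log^+(1/\gamma_j)$, which is integrable by A3 and A4. Also, $f\log f$ is bounded. So $\eta$ is finite, and $p=f(X)/\prod_j\lambda_j(X_j)$ has an integrable logarithm.

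Put $p_{\mathbf K}=\big(\prod_jK_j\big)\int_{S(X)}f$. Then

$$
H(\widehat X_1,\dots,\widehat X_n)=\sum_j\log K_j-\mathbf E[\log p_{\mathbf K}],
$$

and $p_{\mathbf K}\to p$ almost surely by (5) and A2. Summing over cells gives $\mathbf E[1/p_{\mathbf K}]\le1$ and, by (2), $\mathbf E[p_{\mathbf K}/p]\le1$. In the bound

$$
|\log p_{\mathbf K}|\le\log^+(1/p_{\mathbf K})+\log^+(p_{\mathbf K}/p)+|\log p|,
$$

the first two terms are therefore bounded in $L^2$. Thus $\log p_{\mathbf K}$ is uniformly integrable, and $\mathbf E[\log p_{\mathbf K}]\to\mathbf E[\log p]$. This is the Slepian–Wolf case. Applying the same argument to each $X_j$ alone, whose density is also continuous, gives the variable-rate case. ∎

## Appendix B: Proof of Lemma 4

*Lower bound.* We first show that $d(\mathbf K)\to0$ forces $\min_jK_j\to\infty$. Revealing $X_{-j}$ to the decoder gives

$$
d(\mathbf K)\ge\mathbf E\big[\operatorname{var}(g(X)\mid\widehat X_j,X_{-j})\big].
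$$

The right side depends only on $K_j$, so it suffices to show that it is positive. Suppose it were zero. Then, for almost every $x_{-j}$ and each quantizer interval $I$, the continuous function $g(\cdot,x_{-j})$ would be constant on the open set $\{s\in\operatorname{int}I:f(s,x_{-j})>0\}$. This would give $g_j(X)=0$ almost surely, contrary to $c_j>0$.

Now take any sequence $R\to\infty$ with resolutions satisfying $r(\mathbf K)\le R$ and $d(\mathbf K)\le D^{\rm HR}(R;w)$. Then $\min_jK_j\to\infty$. Theorem 1(a), the arithmetic–geometric mean inequality, and Lemma 3 give

$$
d(\mathbf K)\ge(1-o(1))\,\frac n{12}\Big(\prod_j\frac{c_j}{K_j^2}\Big)^{1/n}\ge(1-o(1))\,D^{\rm HR}(R;w).
$$

Hence $\liminf D/D^{\rm HR}\ge1$.

*Upper bound.* Assume (U) and fix $\varepsilon>0$. Set $K_j=\lfloor t\sqrt{c_j}\rfloor$, where $t$ solves $\sum_j\log(t\sqrt{c_j})=R-\eta-\varepsilon$. By Lemma 3, $r(\mathbf K)\le R$ for large $R$. By Theorem 1(b),

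$$
d(\mathbf K)\sim\frac{n}{12t^2}=2^{2\varepsilon/n}D^{\rm HR}(R;w).
$$

Letting $\varepsilon\to0$ completes the proof. ∎

## References

[1] V. Misra, V. K. Goyal, and L. R. Varshney, "Distributed scalar quantization for computing: High-resolution analysis and extensions," *IEEE Trans. Inf. Theory*, vol. 57, 2011. arXiv:0811.3617.

[2] W. R. Bennett, "Spectra of quantized signals," *Bell Syst. Tech. J.*, vol. 27, 1948.

[3] T. Linder, "On asymptotically optimal companding quantization," *Probl. Control Inf. Theory*, vol. 20, 1991.

[4] W. Kreitmeier and T. Linder, "High-resolution scalar quantization with Rényi entropy constraint," *IEEE Trans. Inf. Theory*, vol. 57, 2011. arXiv:1008.1744.

[5] S. Na and D. L. Neuhoff, "Bennett's integral for vector quantizers," *IEEE Trans. Inf. Theory*, vol. 41, 1995.

[6] T. Linder, R. Zamir, and K. Zeger, "High-resolution source coding for non-difference distortion measures: Multidimensional companding," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

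[7] J. Z. Sun, V. Misra, and V. K. Goyal, "Distributed functional scalar quantization simplified," arXiv:1206.1299, 2012.

[8] C. Ang, S. Kim, and M. Pilanci, "Optimal scalar quantization for matrix multiplication: Closed-form density and phase transition," arXiv:2603.19559, 2026.

[9] A. Carpentier and R. Munos, "Adaptive stratified sampling for Monte-Carlo integration of differentiable functions," arXiv:1210.5345, 2012.

[10] P. Hajłasz, "Sobolev spaces on an arbitrary metric space," *Potential Anal.*, vol. 5, 1996.

[11] B. Efron and C. Stein, "The jackknife estimate of variance," *Ann. Statist.*, vol. 9, 1981.

[12] R. M. Gray and D. L. Neuhoff, "Quantization," *IEEE Trans. Inf. Theory*, vol. 44, 1998.
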